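# Non-crossing Constraints in Pyramid Quantile Regression: Collapse of the Prior and a Sharp Threshold for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pyramid quantile regression builds quantile planes from independent quantile pyramids placed at $P+1$ pivots. When covariates fall outside the simplex spanned by the pivots, planes that cross are discarded. We ask what prior is left when many quantile levels are fitted. For Beta$(a_m,a_m)$ splits with $a_m=\alpha m^\gamma$, the answer changes at $\gamma=2$. If $\gamma>2$, the constraint has a bounded effect. If $0<\gamma\le2$, which includes the default $a_m=2m$, the spacings between planes are driven to the maximisers of a geometric margin. When the maximiser is unique, the prior collapses onto a location-scale model whose scale function depends only on the pivots and the covariate region. We also find the critical number of quantile levels at which the posterior for the planes passes from consistent to inconsistent. For the default prior it is $n\exp(\rho^*\sqrt{2\log n})$, where $n$ is the sample size and $\rho^*$ is the margin of the true model.

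## 1 Introduction

Linear quantile regression (Koenker and Bassett 1978) allows the effect of a covariate to change across the distribution of the response. When several quantile planes are fitted together, they must not cross on the covariate region $\mathcal X\subset\mathbb R^P$. He (1997) achieves this by restricting attention to location-scale models. Bondell et al. (2010) impose inequalities at the vertices of $\mathcal X$, and Yang and Tokdar (2017) parametrise non-crossing planes directly.

The pyramid quantile regression (PQR) of Rodrigues et al. (2016) places independent quantile pyramids (Hjort and Walker 2009) at $P+1$ pivots and interpolates linearly. The planes are then ordered on the simplex spanned by the pivots. For $P>1$ this simplex rarely contains the data, so the sampler is restricted to planes that are also ordered on the rest of $\mathcal X$. This amounts to conditioning the prior. Rodrigues et al. remark that constraints on too large a region push the planes towards being parallel. Their theory, however, assumes that $\mathcal X$ lies inside the simplex, and Rodrigues et al. (2017) avoid the conditioning by enclosing the data in a simplex. To our knowledge the conditioned prior has not been studied.

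Two lines of work are close to this question. Zhou et al. (2020) show that truncating a dependent Normal prior to an orthant can push its mass away from the boundary, and they name simultaneous quantile regression as a setting where similar biases might arise. In probability, Roy (2018) and Winstein (2026) condition a Gaussian branching random walk to end above a wall and between two walls, respectively. Winstein shows that the early generations become mean reverting. The logarithms of the PQR spacings also form a branching random walk. It is vector valued, its steps shrink, and the spacings of two children must add up to that of their parent. This last feature makes the conditioned process rigid: its relative fluctuations vanish altogether.

We obtain three results. First, we find the double exponential order of the probability of non-crossing. Second, we show that the conditioned prior collapses, and identify its limit. Third, we prove consistency of the constrained method up to a critical number of quantile levels, and inconsistency beyond it, with matching constants.

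Section 2 sets out the model, and Section 3 states the results. Section 4 works through three designs and Section 5 concludes. All proofs are in the Appendix.

## 2 Quantile pyramids for regression planes

A dyadic interval $v\subset[0,1]$ of length $2^{-m}$ is called a cell of depth $|v|=m$. A Beta$(a_m,a_m)$ quantile pyramid $U$ has $U(0)=0$ and $U(1)=1$. Its increment over each cell of depth $m-1$ is shared between the two halves in proportions $V$ and $1-V$, where the variables $V\sim\mathrm{Beta}(a_m,a_m)$ are independent.

Put $d=P+1$, and let $\lambda(x)\in\mathbb R^d$ be the barycentric coordinates of $x$ with respect to affinely independent pivots $x^0,\dots,x^P$. The PQR prior $\Pi$ is defined by
$$Q_Y(\tau|x)=\lambda(x)\cdot Q(\tau),\qquad Q^p(\tau)=\mu^p+\sigma^pG(U^p(\tau)),\quad p=0,\dots,P,$$
where the $U^p$ are independent pyramids and $G$ is a centring quantile function. We assume the following throughout.

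**(A)** $\mathcal X$ is a convex polytope with non-empty interior, not contained in the simplex of the pivots.

**(B)** $a_m=\alpha m^\gamma$, with $\alpha\ge1$ and $\gamma>0$.

**(C)** $G$ is the quantile function of a density $g$ on $[-\frac12,\frac12]$ with $\log g$ Lipschitz. The $\mu^p$ are Normal, the $\sigma^p$ are Gamma$(b,b')$ with shape $b\le1$, and all are independent of each other and of the pyramids.

Rodrigues et al. (2016) use $a_m=2m$ and $b=0.001$. After rescaling, (C) covers the truncated Normal centring that they suggest for theoretical purposes.

For a cell $v=[\tau,\tau']$, let $W_v=Q(\tau')-Q(\tau)\in(0,\infty)^d$ be the vector of spacings at the pivots. When the pyramids are stopped at depth $M$ there are $T=2^M$ cells. The non-crossing event and the prior actually in use are
$$E_M=\{\lambda(x)\cdot W_v\ge0\text{ for all }x\in\mathcal X,\ |v|=M\},\qquad \Pi_M=\Pi(\cdot\mid E_M).$$
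The events $E_M$ decrease with $M$, because spacings add.

The strip of a cell is the region between its two planes. The PQR density $f(y|x)$ gives mass $2^{-M}$ to each strip of depth $M$, and within a strip it is proportional to $g\{(y-\lambda(x)\cdot\mu)/\lambda(x)\cdot\sigma\}$. On the strip of $v$ we therefore have
$$f(y|x)=\frac{2^{-M}}{\lambda(x)\cdot W_v}\exp\left\{O\left(\frac{\lambda(x)\cdot W_v}{\lambda(x)\cdot\sigma}\right)\right\},\tag{1}$$
and the ratio in the exponent is at most one on $E_M$.

Products, exponentials and logarithms of vectors are taken coordinatewise. For vectors, $|\cdot|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$.

## 3 Conditioning on non-crossing

### 3.1 The margin

The pyramids perturb spacings multiplicatively, so distance from crossing should be measured on the logarithmic scale. For $r\ge0$, define the closed convex cone
$$\mathcal C_r=\{w\in[0,\infty)^d:\ \lambda(x)\cdot(we^z)\ge0\text{ for all }x\in\mathcal X,\ |z|\le r\}.$$
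The *margin* of a positive vector $w\in\mathcal C_0$ is $\rho(w)=\sup\{r:w\in\mathcal C_r\}$. It is the distance from $w$ to the crossing region in the log-ratio geometry of Aitchison (1986), and it is 1-Lipschitz in $\log w$. If $\rho(w)>0$, then $\lambda(x)\cdot w>0$ on $\mathcal X$. Also $\rho(\mathbf 1)>0$, since $\lambda(x)\cdot\mathbf 1=1$.

Let
$$\rho_{\max}=\sup_w\rho(w)\in(0,\infty],\qquad K_r=\{w\in\mathcal C_r:|w|_1=1\},\qquad K_{\max}=\bigcap_{r<\rho_{\max}}K_r .$$
The set $K_{\max}$ is non-empty, compact and convex. It depends only on $\mathcal X$ and the pivots.

**Proposition 1.** *Suppose that $\rho_{\max}<\infty$ and that no vertex of $\mathcal X$ outside the simplex has a zero barycentric coordinate. Then $K_{\max}$ is a single point.*

### 3.2 Probability of non-crossing

Between depths $m$ and $k$, the most extreme line of descent moves the logarithm of the normalised spacing by about
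$$S(m,k)=\sum_{m<j\le k}\sqrt{\frac{\log2}{a_j}} .$$
For $\gamma\le2$ and $r>0$, let $m_r=m_r(M)$ be the largest $m$ with $S(m,M)\ge r$. For fixed $0<r<r'$, as $M\to\infty$,
$$m_r\asymp M,\qquad S(m_r,M)\to r,\qquad M-m_r\asymp m_r-m_{r'}\asymp\sqrt{a_M}.\tag{2}$$

**Proposition 2.**

*(i) If $\gamma>2$, then $\lim_M\Pi(E_M)>0$. Hence $\Pi_M$ converges in total variation to a law with bounded density with respect to $\Pi$.*

*(ii) Let $\gamma\le2$ and fix $r>0$. For large $M$, we have $-\log\Pi(E_M)\le2^{m_r}$ if $r<\rho_{\max}$, and $-\log\Pi(E_M)\ge2^{m_r}$ if $r>\rho_{\max}$.*

Part (i) is included for contrast. It rests on $\sum a_m^{-1/2}<\infty$, a condition familiar from Lavine (1994) and Hjort and Walker (2009). For the default prior and $\rho_{\max}<\infty$, part (ii) reads
$$-\log\Pi(E_M)=T\exp\{-(\rho_{\max}+o(1))\sqrt{2\log T}\}.$$

### 3.3 Collapse of the prior

**Proposition 3.** *Let $\gamma\le2$.*

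*(i) For every $\epsilon>0$ there is $\eta>0$ such that, for every $A>0$ and all large $M$,*
$$\Pi_M\left(\operatorname{dist}\left(W_v/|W_v|_1,\,K_{\max}\right)>\epsilon\text{ for some }|v|\le\eta M\right)\le e^{-AM^{1+\gamma}}.$$

*(ii) Suppose that the centring is uniform and that $K_{\max}=\{\hat w\}$ with $\hat w$ positive. Under $\Pi_M$, the values of $Q$ at dyadic points converge jointly in law to those of*
$$\mu+\Sigma\,\hat w\,\{U(\tau)-\tfrac12\}.$$
*Here $\mu$ has its original law, $\Sigma\sim\mathrm{Gamma}(db,b')$, $U$ is a single Beta$(da_m,da_m)$ pyramid, and the three are independent.*

When $K_{\max}=\{\hat w\}$, part (i) says that the spacings become proportional to $\hat w$. The model degenerates to
$$Q_Y(\tau|x)=Q_Y(0|x)+\{\lambda(x)\cdot\hat w\}\,R(\tau)$$
for a single increasing function $R$. All conditional distributions then have the same shape, and their relative scales are fixed before any response is seen. The planes become parallel exactly when $\hat w\propto\mathbf 1$. In the setting of part (ii), the $P+1$ pyramids merge into one, whose parameters are the sums of theirs.

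Proposition 3 does not follow from the estimates behind Proposition 2. Those estimates control the number of cells with a small margin. A few very wide cells could still carry a fixed share of $Q(1)-Q(0)$, at a logarithmic cost that is only polynomial in $M$. Lemma 4 in the Appendix excludes this.

### 3.4 Posterior consistency

We add a condition on the true model, whose conditional density is denoted by $f^*$.

**(D)** The observations $(X_i,Y_i)$ are i.i.d., $X_i$ has a density on $\mathcal X$, and the true quantiles are $\lambda(x)\cdot Q^*(\tau)$. The derivative $q^*$ of $Q^*$ is continuous on $[0,1]$, has positive coordinates, and satisfies $\rho^*=\min_\tau\rho(q^*(\tau))>0$.

Let the depth $M=M_n$ tend to infinity with $M_n=O(\log n)$, and put
$$r_n=S(\lfloor\log_2n\rfloor,M_n),$$
an empty sum being zero. This is the margin consumed by the depths that the data cannot resolve.

**Proposition 4.** *Let $\gamma\le2$, assume (D), and use the prior $\Pi_{M_n}$.*

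*(i) If $\limsup r_n<\rho^*$, then for every dyadic $\tau\in(0,1)$ and $\epsilon>0$, the posterior mass of $\{|Q(\tau)-Q^*(\tau)|\le\epsilon\}$ tends to one in probability.*

*(ii) Let $\liminf r_n>\rho^*$ and $\rho^*<\rho_{\max}$. Suppose either that $\limsup r_n<\rho_{\max}$, or that all vectors in $K_{\max}$ are positive. Then there are dyadic $\tau_1,\tau_2\in(0,1)$ and $\epsilon>0$ such that the posterior mass of $\{|Q(\tau_i)-Q^*(\tau_i)|\le\epsilon,\ i=1,2\}$ tends to zero in probability.*

When $K_{\max}$ is a point, the condition $\rho^*<\rho_{\max}$ excludes only the location-scale family onto which the prior collapses. Solving $r_n=\rho^*+o(1)$ gives the critical number of levels:
$$T=n\exp\{(\rho^*+o(1))\sqrt{2\log n}\}\quad\text{for }a_m=2m,$$
$$T=n^{\exp(\rho^*\sqrt{\alpha/\log2})+o(1)}\quad\text{for }a_m=\alpha m^2 .$$
If $\mathcal X$ lies inside the simplex, the proof of (i) gives consistency for every bounded sequence $r_n$. The transition at $\rho^*$ is therefore caused by the constraint.

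## 4 Examples

**An interval.** Take pivots $0$ and $1$, and $\mathcal X=[-x_-,1+x_+]$ with $x_\pm>0$. Non-crossing confines $w_1/w_0$ to $[x_+/(1+x_+),(1+x_-)/x_-]$. Hence
$$\rho_{\max}=\frac1{2\sqrt2}\log\frac{(1+x_-)(1+x_+)}{x_-x_+},\qquad \frac{\hat w_1}{\hat w_0}=\sqrt{\frac{x_+(1+x_-)}{x_-(1+x_+)}} .$$
The collapse occurs however small $x_\pm$ are. Unless $x_-=x_+$, the limiting prior excludes homoscedasticity.

**A hexagon.** Let the pivots be alternate vertices of a regular hexagon. The constraints are $w_0\le2(w_1+w_2)$ and its permutations. Since $e^{z_1}+e^{z_2}\ge2e^{(z_1+z_2)/2}$, with equality when $z_1=z_2$, we find $\rho(\mathbf 1)=\sqrt{2/3}\,\log4$. The constraint on the largest coordinate shows that no vector has a larger margin. By Proposition 1, $\hat w\propto\mathbf 1$, so the planes become parallel.

**A square.** Take $\mathcal X=[0,1]^2$ with pivots $(0,0)$, $(1,0)$ and $(0,1)$. The only constraint is $w_0\le w_1+w_2$, so $\rho_{\max}=\infty$ and $K_{\max}$ is the edge $w_0=0$. The prior makes the spread at the origin negligible relative to the total spread at the other pivots.

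A homoscedastic truth on the square has $\rho^*=\sqrt{2/3}\,\log2$. With $a_m=2m$ and $T\asymp n\exp(\kappa\sqrt{\log n})$, the posterior is consistent for $\kappa<\sqrt{4/3}\,\log2\approx0.80$ and inconsistent above this value. With $a_m=m^2$ and $T\asymp n^\kappa$, the transition is at $\kappa=\exp\sqrt{(2/3)\log2}\approx1.97$.

## 5 Discussion

Discarding crossing planes can turn a flexible prior into a location-scale prior chosen by the geometry of the design. The data overcome this effect whenever $T\to\infty$ with $T=O(n)$, so Proposition 4 supports the constrained method in the range where it is normally used. They do not overcome it when the grid is refined freely to approximate an infinite pyramid. For that purpose one should enclose $\mathcal X$ in the simplex or take $\gamma>2$.

The results concern dyadic grids and centring distributions with bounded support. We have not treated oblique pyramids, untruncated Normal centring, or the critical case $r_n\to\rho^*$.

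## Appendix

Positive constants $c,C$ may change from line to line and never depend on $M$ or $n$. We take $M$ large. Except in Lemma 1, Lemma 2(a) and Proposition 2(i), we assume $\gamma\le2$.

**Proof of Proposition 1**

By continuity, $K_{\max}=K_{\rho_{\max}}$. Let $w,w'$ belong to this set. Only the vertices outside the simplex impose constraints. If $\lambda\cdot\{(w+w')e^z\}>0$ at all such vertices and for all $|z|\le\rho_{\max}$, then a positive vector close to $w+w'$ has margin greater than $\rho_{\max}$, which is impossible.

Hence $\lambda\cdot(we^z)=\lambda\cdot(w'e^z)=0$ for one such pair $(\lambda,z)$, and this $z$ minimises both functions over the ball. Their gradients $\lambda we^z$ and $\lambda w'e^z$ are non-zero, so both are negative multiples of $z$. As $\lambda$ has no zero coordinate, $w=w'$. $\square$

**Reduction to a branching random walk**

Write $\Pi^u$ and $\Pi^u_M$ for the priors with uniform centring.

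**Lemma 1.** *The laws of $(\mu,\sigma,(W_v)_{|v|\le M})$ under $\Pi$ and $\Pi^u$ have density ratio between $e^{-CM^{1+\gamma}}$ and $e^{CM^{1+\gamma}}$. The same holds for $\Pi_M$ and $\Pi_M^u$.*

*Proof.* Consider the split at depth $m$ of an interval $I$ between consecutive values of $G(U^p)$. The conditional densities of the splitting point $y$ under the two priors have ratio
$$(g(y)/\bar g)\,(\bar g'\bar g''/\bar g^2)^{a_m-1},$$
where $\bar g,\bar g',\bar g''$ are the averages of $g$ over $I$ and its two parts. By (C), the logarithm of this ratio is $O(a_m)$ times the length of $I$. The lengths at each depth sum to one. Summing over $m$ and $p$ proves the first claim, and conditioning at most doubles the constant. $\square$

Under $\Pi^u$, the root cell has spacing $\sigma$. The children of $v$ have spacings $W_vV_v$ and $W_v(1-V_v)$, where $V_v$ has independent Beta coordinates. For a descendant $v'$ of $v$, put
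$$Z_{v,v'}=\log(2^{|v'|-|v|}W_{v'}/W_v).$$
Let $h_m(w)$ be the probability, given $W_v=w$ with $|v|=m$, that all descendants of $v$ at depth $M$ have spacings in $\mathcal C_0$. It depends only on the direction of $w$.

The next lemma adapts standard arguments for walks with decreasing variances; compare Fang and Zeitouni (2012).

**Lemma 2.** *The following hold under $\Pi^u$.*

*(a) For every $\epsilon>0$ and every cell $v$ of sufficiently large depth, with probability at least $3/4$, all descendants satisfy $|Z_{v,v'}|\le(1+\epsilon)S(|v|,|v'|)+\epsilon$.*

*(b) If $0<r<r'$, then $h_{m_{r'}}(w)\le e^{-c\sqrt{a_M}}$ uniformly over positive $w\notin\mathcal C_r$.*

*Proof.* Along a line of descent, the step at depth $j$ is $\zeta_j/\sqrt{2a_j}$, with independent vectors $\zeta_j$. Stirling's formula gives $Ee^{z\cdot\zeta_j}\to e^{|z|^2/2}$ locally uniformly in $z$. Put $\beta=\sqrt{2\log2}$.

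(a) Fix a unit vector $\nu$ and $\eta>0$. For large $m$, Chernoff's bound with parameter $\beta$ gives
$$\Pr\Big(\nu\cdot\sum_{j=m+1}^{m+i}\zeta_j>(\beta+\eta)i+C_0\Big)\le2^{-i}e^{-\beta\eta i/2-\beta C_0}.$$
Sum over the $2^i$ lines, over $i$, and over a fine finite net of vectors $\nu$. For small $\eta$ and large $C_0$, with probability at least $3/4$, every such partial sum has norm at most $(1+\epsilon)\beta i+C$. Summation by parts against the decreasing weights $(2a_j)^{-1/2}$ yields $|Z_{v,v'}|\le(1+\epsilon)S(m,|v'|)+Ca_m^{-1/2}$.

(b) Choose $\lambda=\lambda(x)$ and $|z_0|\le r$ with $\lambda\cdot(we^{z_0})<0$. Put $\delta=(r'-r)/(2\sqrt d)$ and $z=z_0-\delta\operatorname{sign}\lambda$. Then $|z|\le(r+r')/2$, and any descendant with $|Z_{v,v'}-z|\le\delta$ produces a crossing.

Write $z=|z|\nu$. Starting at depth $m=m_{r'}$, descend in blocks of $L$ generations, choosing in each block the descendant that maximises $\nu\cdot Z$. The block displacements are independent.

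Multiply the displacement of a block starting at depth $j$ by $\sqrt{2a_j}$. The result has uniformly bounded exponential moments. As $j\to\infty$, it converges in law to the position of the particle furthest in direction $\nu$, after $L$ generations, in the walk whose sibling steps are $\pm\zeta$ with $\zeta\sim N(0,I_d)$. In this limit the components orthogonal to $\nu$ are independent of the choice of particle. The limiting mean is thus $L\beta_L\nu$, where $\beta_L$ does not depend on $\nu$. The means converge uniformly in $\nu$, by compactness and the almost sure uniqueness of the limiting maximiser.

By the Hammersley–Kingman–Biggins theorem (Biggins 1976), the maximum of the projected Gaussian walk, divided by $L$, tends almost surely to $\inf_{\theta>0}\theta^{-1}\log(2e^{\theta^2/2})=\beta$. This maximum is non-negative, so Fatou's lemma gives $\liminf\beta_L\ge\beta$. Fix $L$ with $\beta_Lr'/\beta>(r+r')/2$.

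The mean displacement after $i$ blocks is $(\beta_L/\beta)S(m,m+iL)\nu+o(1)$. It therefore comes within $\delta/2$ of $z$ at a deterministic depth not exceeding $M$. There are $O(\sqrt{a_M})$ blocks, each with sub-exponential norm $O(a_M^{-1/2})$. Bernstein's inequality bounds the probability of a deviation larger than $\delta/2$ by $e^{-c\sqrt{a_M}}$. $\square$

We shall also freeze the first generations, as is usual for lower deviations of branching random walks (Chen and He 2020). Let $\tilde Q$ have a continuous positive derivative and spacings $\tilde W_v$. For fixed $\delta>0$ and all $k\le M$,
$$\Pi^u\left(|Q(0)-\tilde Q(0)|\le\delta,\ |\log(W_v/\tilde W_v)|\le\delta\text{ for all }|v|=k\right)\ge e^{-C2^kM^\gamma}.\tag{3}$$
Indeed, it suffices to put $(\mu,\sigma)$ in a fixed open set and each of the $d(2^k-1)$ splits within $c/M$ of a prescribed value. These values lie in a compact subset of $(0,1)$, where the Beta densities are at least $e^{-Ca_M}$.

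**Proof of Proposition 2**

(i) Here $S(m,\infty)\to0$. Hold the first $m$ generations of splits close to $1/2$, hold $\sigma$ close to $\mathbf 1$, and apply Lemma 2(a) below depth $m$. For any small $\delta$, this gives an event of positive probability on which every increment of every $U^p$ equals $2^{-|v|}e^{O(\delta)}$. Since $\log G'$ is Lipschitz, $W_v^p=e^{O(\delta)}\{G(\tau')-G(\tau)\}$ for every $v=[\tau,\tau']$. As $\rho(\mathbf 1)>0$, no crossing occurs.

(ii) If $r<\rho_{\max}$, choose $w$ and $r'$ with $r<r'<\rho(w)$. Apply (3) with $\tilde Q(\tau)=\tau w$ and $k=m_{r'}$, and apply Lemma 2(a) to the $2^k$ independent subtrees. This gives
$$-\log\Pi^u(E_M)\le C2^{m_{r'}}M^\gamma=o(2^{m_r}).$$
If $r>\rho_{\max}$, Lemma 2(b) gives $h_{m_r}\le e^{-c\sqrt{a_M}}$ everywhere, so $-\log\Pi^u(E_M)\ge c\sqrt{a_M}\,2^{m_r}$. Lemma 1 transfers both bounds to $\Pi$. $\square$

**The conditioned walk**

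We study the backward recursion for $h_m$. Such recursions are the usual tool for conditioned walks on trees; see Winstein (2026).

Let $H=\mathbf 1^\perp$, let $t_v$ be the projection of $\log W_v$ on $H$, and put $u(t)=e^t/|e^t|_1$. Then $u(t_v)=W_v/|W_v|_1$, and we regard $h_m$ as a function on $H$. The direction of $\sigma$ is Dirichlet$(b,\dots,b)$ and is independent of $|\sigma|_1$. At the root, $t$ therefore has density proportional to $e^{-\omega(t)}$, where
$$\omega(t)=-b\sum_p\log u_p(t).$$
The function $\omega$ is Lipschitz and $\omega(t)\ge c|t|$.

Consider a split at depth $m$, with parent $t$ and children $t',t''$. The vector $\xi=\log\{V/(1-V)\}$ has density $\kappa_me^{-a_m\phi(\xi)}$, where $\kappa_m\asymp a_m^{d/2}$ and
$$\phi(\xi)=-\sum_p\log\{4V_p(1-V_p)\},\qquad |\xi|_\infty-\log4\le\phi(\xi)\le|\xi|^2/4.\tag{4}$$
Write $\xi=t'-t''+s\mathbf 1$. The bijection $(t,\xi)\mapsto(t',t'',s)$ has constant Jacobian, being a shear followed by a linear map. Each of $|t'-t|$, $|t''-t|$ and $|s|$ is at most $|\xi|$.

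With $\theta=u(t)\cdot V$, we have $u(t')=u(t)V/\theta$ and $u(t'')=u(t)(1-V)/(1-\theta)$. Consequently
$$u(t)=\theta u(t')+(1-\theta)u(t''),\qquad \Big|\log\frac\theta{1-\theta}\Big|\le|\xi|_\infty,\tag{5}$$
$$\omega(t')+\omega(t'')-2\omega(t)=b\phi(\xi)+bd\log\{4\theta(1-\theta)\}\le b\phi(\xi).\tag{6}$$

The recursion is $h_{m-1}(t)=E[h_m(t')h_m(t'')\mid t]$. For non-negative functions $F,F'$, define
$$\|F\|_m=\sup_B\int_BFe^{-2^{-m}\omega},\qquad \mathcal T_m(F,F')(t)=E\big[F(t')F'(t'')e^{a_m\phi(\xi)/4}\mid t\big],$$
where $B$ ranges over the unit balls of $H$. Put $N_m=\|h_m\|_m$.

**Lemma 3.** *For $1\le m\le M$,*
$$\|\mathcal T_m(F,F')\|_{m-1}\le M^C\|F\|_m\|F'\|_m,\qquad M^{-C}N_m^2\le N_{m-1}\le M^CN_m^2.$$

*Proof.* Write $\tilde F=Fe^{-2^{-m}\omega}$, and let $B$ have centre $t_0$. By (6) and $3a_m/4-2^{-m}b\ge1/4$,
$$\int_B\mathcal T_m(F,F')e^{-2^{1-m}\omega}\le C\kappa_m\iiint1_B(t)\tilde F(t')\tilde F'(t'')e^{-\phi(\xi)/4}\,dt'dt''ds.$$
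For $t\in B$, (4) gives $e^{-\phi/4}\le Ce^{-c(|t'-t_0|+|t''-t_0|+|s|)}$. The resulting integral factorises, and $\int\tilde F(t')e^{-c|t'-t_0|}dt'\le C\|F\|_m$. This proves both upper bounds.

For the lower bound, some ball of radius $1/M$ has $\tilde h_m$-integral at least $M^{-C}N_m$. Restrict $t'$ and $t''$ to this ball, and $s$ to $[-1/M,1/M]$. Then $|\xi|\le C/M$, so $a_m\phi\le C$ and $t$ lies within $C/M$ of the centre. Since $\omega$ is Lipschitz, this region contributes at least $M^{-C}N_m^2$ to $N_{m-1}$. $\square$

As $N_M\ge c$, Lemma 3 gives $N_0\ge\exp(-C2^M\log M)$. Covering $\{|t|\le4^M\}$ by unit balls, we obtain for $0\le F\le1$
$$\int Fe^{-\omega}\le e^{CM}\|F\|_0+e^{-c4^M},\qquad\text{and hence}\qquad N_0\le\int h_0e^{-\omega}\le e^{CM}N_0.\tag{7}$$

**Lemma 4.** *Fix $0<r<\rho_{\max}$, $r'>r$ and $\epsilon,A>0$. Put $\psi(t)=\frac12\operatorname{dist}(u(t),K_r)\in[0,1]$. For large $M$ and all $k\le m_{r'}$,*
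$$\|h_k1_{\{\psi>\epsilon\}}\|_k\le e^{-Aa_M(M-k)}N_k.\tag{8}$$
*Moreover, if $J$ is a set of cells of depth $k$ and $J^\uparrow$ is the set of their strict ancestors, then*
$$\Pi^u_M(\psi(t_v)>\epsilon\text{ for all }v\in J)\le\exp\{-A|J|a_M(M-k)+C|J^\uparrow|\log M+CM\}.\tag{9}$$

*Proof.* Let $\mathcal L_m(\Lambda)=\|h_me^{\Lambda\psi}\|_m/N_m$. We increase $\Lambda$ as we move towards the root, while keeping $\Lambda^{-1}\log\mathcal L_m(\Lambda)$ small.

Choose $r<\tilde r<\min(r',\rho_{\max})$ and put $\bar m=m_{\tilde r}$. Lemma 2(a) shows that $h_{\bar m}\ge3/4$ on a fixed open set, so $N_{\bar m}\ge c$. By Lemma 2(b), $h_{\bar m}e^{\Lambda\psi}\le1$ for $\Lambda=\Lambda_{\bar m}:=c\sqrt{a_M}$. Thus $\mathcal L_{\bar m}(\Lambda_{\bar m})\le C$.

Fix a large $A'$, and for $m\le\bar m$ set
$$\delta_m=\min(\tfrac14e^{-4A'}\Lambda_m,\ A'a_m),\qquad \Lambda_{m-1}=\Lambda_m+\delta_m.$$
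Let $\psi_+\ge\psi_-$ be the values of $\psi$ at the two children. We claim that
$$\Lambda_{m-1}\psi(t)\le\Lambda_m\psi_++\delta_m\psi_-+a_m\phi(\xi)/4.\tag{10}$$
If $\min(\theta,1-\theta)\ge\delta_m/\Lambda_{m-1}$, this follows from (5) and the convexity of the distance to $K_r$. Otherwise (5) gives $|\xi|_\infty\ge\log(\Lambda_m/\delta_m)\ge4A'+\log4$, so $a_m\phi/4\ge\delta_m$. Then (10) follows from $\psi(t)\le\psi_+\le1$.

By (10),
$$h_{m-1}e^{\Lambda_{m-1}\psi}\le\mathcal T_m(h_me^{\Lambda_m\psi},h_me^{\delta_m\psi})+\mathcal T_m(h_me^{\delta_m\psi},h_me^{\Lambda_m\psi}).$$
Hölder's inequality gives $\mathcal L_m(\delta_m)\le\mathcal L_m(\Lambda_m)^{\delta_m/\Lambda_m}$. Lemma 3 now yields
$$\frac{\log\mathcal L_{m-1}(\Lambda_{m-1})}{\Lambda_{m-1}}\le\frac{\log\mathcal L_m(\Lambda_m)}{\Lambda_m}+\frac{C\log M}{\Lambda_{m-1}}.$$

As $m$ decreases, $\Lambda_m$ grows geometrically until a depth $m'=\bar m-O(\log M)$. From then on $\delta_m=A'a_m$, so $\Lambda_k\ge cA'a_M(m'-k)$ for $k\le m'$, with $c$ independent of $A'$. It follows that
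$$\sum_m\Lambda_m^{-1}=O(a_M^{-1/2}+a_M^{-1}\log M)=o(1/\log M).$$
Hence $\log\mathcal L_k(\Lambda_k)=o(\Lambda_k)$ uniformly in $k$, and $\|h_k1_{\{\psi>\epsilon\}}\|_k\le e^{-\epsilon\Lambda_k/2}N_k$. For $k\le m_{r'}$, (2) gives $m'-k\ge c(M-k)$. Taking $A'$ large proves (8).

For (9), let $F_v(t)$ be the probability, given $t_v=t$, that there is no crossing within $v$ and that $\psi>\epsilon$ at all cells of $J$ contained in $v$. For $|v|\le k$, consider the ratio $\|F_v\|_{|v|}/N_{|v|}$. It is bounded by (8) on $J$, and it equals one outside $J\cup J^\uparrow$. On $J^\uparrow$, Lemma 3 bounds it by $M^C$ times the product of the two children's ratios. Now apply (7) at the root. The remainder $e^{-c4^M}/N_0$ is absorbed because $|J|\le2^M$. $\square$

**Proof of Proposition 3**

(i) Choose $r<\rho_{\max}$ so that $K_r$ lies within $\epsilon/2$ of $K_{\max}$. Take $r'>r$, and $\eta\le1/2$ with $\eta M\le m_{r'}$ for large $M$. Apply (9) with threshold $\epsilon/4$ to each single cell of depth at most $\eta M$, and sum over these cells. With Lemma 1, the probability in question is at most
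$$\exp(-\tfrac12A\alpha M^{1+\gamma}+CM\log M+CM^{1+\gamma}).$$
Here $A$ is arbitrary and $C$ does not depend on it.

(ii) Fix $k$. Iterating the change of variables, the density of $((t_v)_{|v|=k},(s_v)_{|v|<k})$ under $\Pi^u_M$ is proportional to
$$e^{-\omega(t_{[0,1]})}\prod_{|v|<k}e^{-a_{|v|+1}\phi(\xi_v)}\prod_{|v|=k}h_k(t_v).\tag{11}$$
The conditional law of $(s_v)$ given $(t_v)_{|v|=k}$ therefore does not depend on $M$. It is continuous in $(t_v)$ by dominated convergence, since $e^{-\phi(\xi_v)}\le4e^{-|s_v|}$.

By (i), every $t_v$ tends in probability to the point $\hat t$ with $u(\hat t)=\hat w$. When all $t_v$ equal $\hat t$, we have $\xi_v=s_v\mathbf 1$, and the $s_v$ are independent with densities proportional to $\cosh(s/2)^{-2da_{|v|+1}}$. These are the laws of the logits of Beta$(da_{|v|+1},da_{|v|+1})$ variables. Finally, $\mu$ and $|\sigma|_1\sim\mathrm{Gamma}(db,b')$ are independent of all directions and splits, so the conditioning does not affect them. $\square$

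**Proof of Proposition 4**

Write $\ell=\lfloor\log_2n\rfloor$ and $R_n(f)=\prod_i(f/f^*)(Y_i|X_i)$. Let $P^*$ and $P_f$ be the laws of $(X,Y)$ under $f^*$ and $f$. We use the standard testing bound $E^*[1_\Omega R_n(f)]\le P_f^n(\Omega)$, valid for any event $\Omega$. The factor in Lemma 1 is now $e^{o(n)}$.

*Part (i), denominator.* Choose $\limsup r_n<r<\rho^*$ and put $k=m_r$. Then $\ell-k\ge c\sqrt{a_M}$, so $2^kM^\gamma=o(n)$. For small $\delta$, let $\mathcal B$ be the event on which:

- the event in (3) holds with tolerance $\delta^2$, for $\tilde Q(\tau)=Q^*(\tau)+\delta(2\tau-1)\mathbf 1$;
- below each cell of depth $k$, the bound of Lemma 2(a) holds with a small fixed $\epsilon$;
- below each such cell, the average of $|Z_{v,v'}|$ over the descendants of depth $M$ is at most $\delta$.

The last requirement has $\Pi^u$-probability tending to one in each subtree. Indeed, the steps have mean and variance $O(1/a_m)$, and $\sum_{k<m\le M}1/a_m\to0$. Thus $\Pi(\mathcal B)\ge e^{-o(n)}$.

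On $\mathcal B$, the vectors $2^MW_{v'}$ with $|v'|=M$ lie in a compact set of positive vectors with positive margin, which does not depend on $\delta$. So $\mathcal B\subset E_M$, and by (1), $c\le f\le C$ on the support of $f$. This support contains that of $f^*$, because $\tilde Q$ extends $Q^*$ by $\delta$ at both ends.

Moreover $Q=Q^*+O(\delta)$ on the grid. A point of the true support in the strip of $v'$ therefore has true quantile level within $O(\delta)$ of $v'$. By (1) and the continuity of $q^*$, at such a point
$$|1/f-1/f^*|\le C|Z_{v,v'}|+o_\delta(1),$$
where $v$ is the ancestor of depth $k$ and $o_\delta(1)\to0$ as $\delta\to0$, uniformly for $n\ge n_0(\delta)$. Each strip has $P^*$-mass $O(2^{-M})$, so $E^*\log^+(f^*/f)=o_\delta(1)$ uniformly on $\mathcal B$. Jensen's inequality over $\mathcal B$, followed by Markov's inequality and $\delta\to0$, gives for every $\eta>0$
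$$\Pr\Big(\int R_n\,d\Pi_M\ge e^{-\eta n}\Big)\to1.\tag{12}$$

*Part (i), numerator.* Suppose that $|Q(\tau)-Q^*(\tau)|>\epsilon$. Since $f^*$ is bounded below on its support and $X$ has a density,
$$E|F^*(\lambda(X)\cdot Q(\tau)\mid X)-\tau|\ge4\kappa$$
for some $\kappa>0$ not depending on $Q$. Hence $P_f$ and $P^*$ differ by at least $2\kappa$ on one of the two sets
$$\{y\le\lambda(x)\cdot Q(\tau),\ \pm\lambda(x)\cdot(Q(\tau)-Q^*(\tau))>0\}.$$
Let $\Omega_n$ be the event that the empirical measure is within $\kappa$ of $P^*$ on all intersections of two half-spaces. These form a Vapnik–Chervonenkis class, so $\Pr(\Omega_n)\to1$. Hoeffding's inequality gives $P_f^n(\Omega_n)\le e^{-2\kappa^2n}$. Together with (12), this proves (i).

*Part (ii), numerator.* Put $D=M-\ell$. Now $M\asymp\ell$ and $D\ge c\sqrt{a_M}$, so $\log M=o(D)$. Choose
$$\rho^*<r<r'<\min(\rho_{\max},\liminf r_n),\qquad k=\lfloor(\ell+m_{r'})/2\rfloor.$$
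By (2), both $k-\ell$ and $M-k$ are at least $cD$.

Take dyadic $0<\tau_1<\tau_2<1$, close to a minimiser of $\rho(q^*)$, such that $Q^*(\tau_2)-Q^*(\tau_1)\notin\mathcal C_r$. Let $\mathcal U$ be the neighbourhood in the statement. If $\epsilon$ is small, then on $\mathcal U$ the two planes lie inside the true support, and $W=Q(\tau_2)-Q(\tau_1)$ has $|W|_1\ge c$ and a direction with $\psi\ge2\epsilon$.

Call a cell of depth $k$ bad if $\psi(t_v)>\epsilon$, and put $j=\lceil n/a_M\rceil$. A set of $j$ cells has at most $n+jD$ ancestors, and the number of such sets is $e^{o(nD)}$. By (9) with $A$ large, and Lemma 1,
$$\Pi_M(\text{at least }j\text{ bad cells})\le e^{-nD}.\tag{13}$$

Now take $f\in\mathcal U\cap E_M$ with fewer than $j$ bad cells. By convexity, the bad cells in $[\tau_1,\tau_2]$ satisfy $\sum|W_v|_1\ge\epsilon|W|_1$. The point $EX$ is interior to $\mathcal X$, so $\lambda(EX)\cdot w\ge c|w|_1$ on $\mathcal C_0$. The union $\mathcal S_f$ of their strips therefore satisfies, for a fixed $\kappa>0$,
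$$P^*(\mathcal S_f)\ge3\kappa,\qquad P_f(\mathcal S_f)\le j2^{-k}\le e^{-cD}.$$

Round the vectors $Q(\tau)$ bounding these strips down to $n^{-1}\mathbb Z^d$, and move the resulting planes inwards by $C/n$. This gives a subset of $\mathcal S_f$ with $P^*$-mass at least $3\kappa-Cj/n\ge2\kappa$. The subset is specified by $d$ non-decreasing sequences, of length at most $2j=o(n)$, from a fixed set of $O(n)$ values. There are thus only $e^{o(n)}$ possible subsets.

Let $\Omega_n$ be the event that each of them contains at least $\kappa n$ observations. Hoeffding's inequality gives $\Pr(\Omega_n)\to1$, while $P_f^n(\Omega_n)\le2^ne^{-cD\kappa n}$. With (13) and Markov's inequality, we obtain
$$\Pr\Big(\int_{\mathcal U}R_n\,d\Pi_M\le e^{-cnD}\Big)\to1.$$

*Part (ii), denominator.* As $f^*$ is bounded, it remains to prove that
$$\Pi_M(f\ge e^{-o(D)}\text{ on the support of }f^*)\ge e^{-o(nD)}.\tag{14}$$
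If $\limsup r_n<\rho_{\max}$, choose $w$ with $\rho(w)>\limsup r_n$. Construct $\mathcal B$ as in part (i), with $Q^*$ replaced by a large multiple of $(\tau-\frac12)w$. Its probability is at least $e^{-o(n)}$, and on it $f\ge c$ over the true support. This gives (14).

Suppose instead that all vectors in $K_{\max}$ are positive. Choose new values $r<\rho_{\max}$ and $\epsilon$ such that $\{\psi\le\epsilon\}$ is a compact subset of $H$ on which the margin is positive. Take $r'>r$ and $k=\min(\ell,m_{r'})$, so that $k\asymp M$ and $M-k\asymp D$. By (8), some ball $B$ of radius $1/M$ meets $\{\psi\le\epsilon\}$ and satisfies
$$\int_Bh_ke^{-2^{-k}\omega}\ge M^{-C}N_k.$$

Call the subtree below a cell of depth $k$ regular if it has no crossing and every line of descent satisfies
$$\sum_{k<m\le M}a_m\phi(\xi_m)\le C_1D\log M,$$
where $\xi_m$ is the split at depth $m$ on that line. Let $h^\circ(t)$ be the probability of regularity, given the direction $t$ at the top. Iterating Lemma 3 along one line gives
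$$\Big\|E\big[1_{\{\text{no crossing}\}}e^{\sum a_m\phi(\xi_m)/4}\mid t\big]\Big\|_k\le M^{CD}N_k.$$
Markov's inequality and a sum over the $2^{M-k}$ lines show that $\|h_k-h^\circ\|_k\le M^{-D}N_k$ for large $C_1$. Since $D\to\infty$, we get $\int_Bh^\circ\ge M^{-C}N_k$.

Let $\mathcal B'\subset E_M$ be the event that all cells of depth $k$ have $t_v\in B$ and regular subtrees, and that $|s_v|\le1/M$ for all $|v|<k$. Each ratio $W^p_v/W^q_v$ lies between the corresponding ratios for the two children. On $\mathcal B'$, all $t_v$ with $|v|<k$ are therefore within $C/M$ of $B$, and $|\xi_v|\le C/M$.

The change of variables used in (11) now gives $\Pi^u(\mathcal B')\ge(M^{-C}N_k)^{2^k}$. Lemma 3 and (7) give $\Pi^u(E_M)\le e^{CM}(M^CN_k)^{2^k}$. Since $2^k\le n$,
$$\Pi^u_M(\mathcal B')\ge e^{-Cn\log M}=e^{-o(nD)}.$$

Both $\log(2V_p)$ and $\log\{2(1-V_p)\}$ are at most $|2V_p-1|\le\sqrt{\phi(\xi)}$. By the Cauchy–Schwarz inequality, on $\mathcal B'$ every cell of depth $M$ satisfies
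$$\log(2^MW_v^p/\sigma^p)\le C+CD\sqrt{\log M/a_M}=o(D).$$
Finally, require $|\mu|\le1$ and $C_2\le|\sigma|_1\le2C_2$. Under $\Pi^u_M$ this event is independent of $\mathcal B'$ and has a fixed positive probability. On $\mathcal B'$ we have $\lambda(x)\cdot\sigma\ge c|\sigma|_1$, so for large $C_2$ the support of $f$ contains that of $f^*$. By (1), $f\ge e^{-o(D)}$ there. Lemma 1 transfers the probability bound to $\Pi_M$, which proves (14). $\square$
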